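# Beyond Sample Counts: Memory Thresholds for Minimax State Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a causal estimator needs to stay within a factor $\kappa$ of the minimax state error available from a complete window of measurements with bounded noise. The plant is a known discrete-time linear system with $n$ states and a bounded sensor range. Memory is counted in bits, and computation is not charged. For exact dynamics there is a sharp threshold at $\kappa=2$. This factor is attained with $n^2$ bits, up to logarithms of the problem parameters, whereas every smaller constant factor can require exponentially many bits. Bounded process disturbances remove the threshold: every constant factor can then require exponential memory, and the best factor guaranteed by polynomial memory is $\sqrt n$ up to a logarithm. The memory exponents are $n(2-\kappa)^2$ just below the threshold and $n/\kappa^2$ with disturbances and $\kappa\ge2$, up to logarithmic factors. The upper bounds cover time-varying systems. The lower bounds use stable time-invariant plants with exponentially long windows, and they apply to nonlinear, time-varying and randomized estimators.

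## 1 Introduction

An estimator that runs in real time must decide what to keep from each measurement. Under Gaussian noise, a state vector and a covariance matrix summarize the past of a linear system without loss. Under bounded noise, the corresponding summary is the set of states consistent with the data, and its description can grow with every sample.

This difficulty has accompanied set-membership estimation from its beginning [2, 3, 4]. Practical filters enclose the consistent set in an ellipsoid [2, 4], a parallelotope [5] or a zonotope [6]. Optimal recovery theory identifies the minimax error and shows that any estimate consistent with all the data loses at most a factor two [7]. The definition of such an estimate, however, involves the entire record.

Baranowski [1] recently proved that, for scalar-output systems with exact dynamics, at most $n^2$ samples reproduce the minimax accuracy of a continuous history, and that this number is sharp. That result concerns one reconstruction time, and its author notes that it does not determine online storage. A sample that is useless for the present estimate may be essential for a later one. Other work treats the order of exactly optimal $\ell_1$ compensators [8], reconstruction from linear queries with adversarial noise [9], and finite-memory estimation of a Gaussian mean [10].

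The closest memory bounds come from geometric streaming. Agarwal and Sharathkumar [11] obtain superpolynomial lower bounds for extent problems from nearly orthogonal vectors. Woodruff and Yasuda [12] achieve approximation factors close to the square root of the dimension in polynomial space. In those problems the vectors themselves arrive in the stream. Here all measurement rows are known in advance, and only the noisy values must be remembered.

We ask how much of the minimax accuracy survives when memory is polynomial in the state dimension and in the logarithms of the window length, sensor range and number of outputs. Let $\kappa_{\rm poly}$ denote the best factor that a sufficiently large polynomial budget guarantees for all known discrete-time linear systems. Our main results give

$$
\begin{aligned}
2-O\big(\sqrt{(\log n)/n}\big)&\le\kappa_{\rm poly}\le2 &&\text{for exact dynamics},\\
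\Omega\big(\sqrt n/\log n\big)&\le\kappa_{\rm poly}\le\sqrt n &&\text{with process disturbances}.
\end{aligned}
\tag{1}
$$

The implied constants depend on the polynomial. The first line shows that the classical factor two can be achieved in one pass and that no smaller constant can. It requires nonlinear processing, since linear filters can need exponential order for any constant factor. The second line shows that no representation of uncertainty by polynomially many bits gives a dimension-independent guarantee when disturbances are present.

Section 2 defines the benchmark and the memory model. Section 3 establishes the threshold for exact dynamics, and Section 4 treats disturbances. Section 5 discusses the scope of the results. The two longer proofs are in the appendices.

## 2 Problem formulation

### 2.1 System and measurements

Consider

$$
x(t+1)=A(t)x(t)+E(t)w(t),\qquad y(t)=C(t)x(t)+v(t),\qquad t=0,1,\dots,
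\tag{2}
$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$, known matrices and an unknown initial state. The dynamics are *exact* if $E=0$. A trajectory is *admissible up to time $t$* if

$$
\|w(s)\|_\infty\le1,\qquad \|v(s)\|_\infty\le1,\qquad \|C(s)x(s)\|_\infty\le R\qquad(s\le t).
$$

The number $R\ge2$ is the sensor range in units of the noise bound. Some range restriction is needed when memory is counted in bits.

### 2.2 The full-window benchmark

Fix a window length $T\ge2$. For $t\ge T$, let $\gamma(t)$ be the supremum of $\|x(t)\|_\infty$ over solutions of the state equation on $[t-T,t]$ with $\|w(s)\|_\infty\le1$ and $\|C(s)x(s)\|_\infty\le1$ throughout. We assume $\gamma(t)<\infty$. The following fact is standard [1, 7].

**Proposition 1 (Minimax weights).** *For each $t\ge T$ and each coordinate $j$, there are row vectors $\alpha(s),\beta(s)$ such that every solution on the window satisfies*

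$$
x_j(t)=\sum_{s=t-T}^{t}\alpha(s)C(s)x(s)+\sum_{s=t-T}^{t-1}\beta(s)w(s),
\qquad
\sum_s\|\alpha(s)\|_1+\sum_s\|\beta(s)\|_1\le\gamma(t).
\tag{3}
$$

*When $x(t-T)$ is unrestricted, $\gamma(t)$ is the minimax error of estimation from $y(t-T),\dots,y(t)$.*

*Proof.* On the linear space of solutions, $|x_j(t)|$ is at most $\gamma(t)$ times the supremum norm of $(Cx,w)$. The Hahn–Banach theorem gives (3), so $\sum_s\alpha(s)y(s)$ has error at most $\gamma(t)$. Conversely, any solution in the definition of $\gamma(t)$ and its negative can both produce zero data. ∎

### 2.3 Estimators with finite memory

An estimator with $B$ bits of memory has the form

$$
z(t+1)=F_t(z(t),y(t)),\qquad \widehat x(t)=H_t(z(t),y(t)),\qquad z(t)\in\{0,1\}^B,
\tag{4}
$$

with fixed $z(0)$. The maps are arbitrary and may depend on the whole model. Thus the clock, the model and all computation are free, and only information about past data is charged.

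The estimator is *$\kappa$-accurate* if

$$
\|\widehat x(t)-x(t)\|_\infty\le\kappa\gamma(t)
\tag{5}
$$

for every $t\ge T$ and every trajectory admissible up to $t$. A randomized estimator draws its maps at random, independently of the trajectory. It need only satisfy (5) with probability $2/3$ for each fixed time and trajectory. All our upper bounds are deterministic, and all our lower bounds on $B$ allow randomization.

Logarithms are natural unless a base is shown. Implied constants are absolute unless indicated, and $c_1$ denotes a sufficiently large absolute constant. We will use

$$
\binom{d+q}{q}\le\Big(\frac{\lambda^2}{2}\Big)^{q}e^{4d/\lambda^2}\qquad(\lambda^2\ge3),
\tag{6}
$$

which follows from $\binom{d+q}{q}u^q(1-u)^d\le1$ with $u=2/\lambda^2$.

## 3 The sharp threshold for exact dynamics

The first result locates the threshold and describes the growth of memory below it.

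**Theorem 1 (The factor-two threshold).** *Let $E=0$.*

*(a) Every system has a $2$-accurate estimator with*

$$
\boxed{B=O\big(n^2\log^2(nR)\,\log(pRT)\big).}
$$

*(b) For $0<\theta\le1/12$, every system has a $(2-\theta)$-accurate estimator with*

$$
B\le n\log(pRT)\;\theta^{-O\left(n\theta^2+\log\log(R/\theta)\right)}.
$$

*(c) Let $0<\theta\le1$ and $n\theta^2\ge c_1\log(2n)$. There is a Schur-stable scalar-output time-invariant system with at most $n$ states, $R=2$ and $T\le e^n$, for which every $(2-\theta)$-accurate estimator has*

$$
\boxed{B\ge e^{\Omega(n\theta^2)}.}
$$

### 3.1 Compression of the output history

The estimator stores a few samples, selected according to their values. From these it regenerates the whole output history with a larger noise bound.

A simple version gives the factor $2+\theta$. Take a $\theta$-net of the possible noise-free outputs, and predict each measurement by the median of the surviving candidates. If the measurement is within $1+\theta$ of the prediction, store nothing: the prediction is within $2+\theta$ of the truth. Otherwise store the sample and discard at least half of the candidates. The stored samples determine all past predictions. The next lemma refines this rule to reach and cross the factor two.

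**Lemma 1 (One-pass compression).** *Let $X$ be a space of real functions on a finite ordered set $\mathcal I$, with $\dim X\le n$. Let $0<\theta\le1/12$ and $\eta=6\theta$, and let $q\ge1$ be an integer with*

$$
\eta^{-2q}>8q\binom{n+q}{q}\log_2\frac{2R}{\eta^2}.
\tag{7}
$$

*There is a one-pass rule with the following property. Whenever $f\in X$, $\|f\|_\infty\le R$ and $\|y-f\|_\infty\le1$, the rule reads $y$ and writes $O(n\eta^{-2q}\log(R/\theta))$ records of $O(\log(R|\mathcal I|))$ bits each. It needs no other memory. The records written up to index $s$ determine a number $\widehat y(s)$ with*

$$
|\widehat y(s)-f(s)|\le2-\theta.
$$

The proof is in Appendix A.

*Proof of Theorem 1(a) and (b).* Divide time into blocks of length $T$. In each block, apply Lemma 1 to the space of noise-free outputs, indexed by the $pT$ pairs of a time and an output channel. Retain the records of the current and the preceding block. They determine $\widehat y$ on the window. Since $E=0$, we may take $\beta=0$ in (3), and $\sum_s\alpha(s)\widehat y(s)$ has error at most $(2-\theta)\gamma(t)$.

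For (a), take $q=1$ and $\eta^{-2}=c_1n\log(nR)$, which satisfies (7). For (b), inequality (6) with $\lambda=1/\eta$ shows that (7) holds once

$$
2^q>8q\,e^{4n\eta^2}\log_2(2R/\eta^2).
$$

This is true for some $q=O(n\theta^2+\log\log(R/\theta))$. Counting the records gives both bounds. ∎

### 3.2 Exponential memory below the threshold

We use two standard tools. The first is a random power-sum estimate in the manner of Erdős and Rényi [17]. It lets a small oscillator bank imitate a unit pulse over an exponentially long interval.

**Lemma 2 (Approximate pulses).** *If $L\ge1$ and $r\ge2\zeta^{-2}\log(3L)$, there is a set $\Omega\subset(0,\pi)$ of $r$ frequencies, avoiding any prescribed finite set, such that*

$$
S(t):=\frac1r\sum_{\omega\in\Omega}\cos\omega t
$$

*satisfies $|S(t)|\le\zeta$ for all integers $0<|t|\le L$.*

*Proof.* Choose the frequencies independently and uniformly. For a nonzero integer $t$, each term has mean zero. Hoeffding's inequality and a union bound give failure probability at most $2Le^{-r\zeta^2/2}\le2/3$. ∎

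The second tool is the information bound for the index problem of one-way communication [16, 20].

**Lemma 3 (Retention of independent signs).** *Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, and let the random variable $Z$ take at most $2^B$ values. Let $d_j$ be the total variation distance between the laws of $Z$ given $\sigma_j=1$ and given $\sigma_j=-1$. Then*

$$
\frac1K\sum_jd_j\le\nu:=\sqrt{\frac{2B\log2}{K}}.
$$

*Proof.* Independence gives $\sum_jI(\sigma_j;Z)\le B\log2$. Pinsker's inequality gives $I(\sigma_j;Z)\ge d_j^2/2$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1(c).* Put

$$
r=\lfloor n/2\rfloor,\qquad \zeta=\theta/4,\qquad K=T=\big\lfloor\tfrac13e^{r\zeta^2/2}\big\rfloor.
$$

The hypothesis ensures $n\le T\le e^n$. Apply Lemma 2 with $L=T$. Consider the $2r$-state system whose noise-free outputs $f$ are the combinations of $\cos\omega t$ and $\sin\omega t$, $\omega\in\Omega$. Use the companion coordinates

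$$
x_i(t)=f(t-T+i-1),\qquad i=1,\dots,2r.
$$

Each coordinate is measured directly within the window, so $\gamma(t)\le1$.

Let $a=2-\theta/2$. For signs $\sigma_0,\dots,\sigma_{K-1}$, present the data

$$
y(t)=(a-1)\sigma_t\quad(0\le t<K),\qquad y(t)=0\quad(t\ge K).
\tag{8}
$$

For every $j<K$, these same data are admissible up to time $j+T$ for the output $f(t)=a\sigma_jS(t-j)$. Indeed $|f|<2$ and $|y(j)-f(j)|=1$, while at all other times

$$
|y(t)-f(t)|\le a-1+a\zeta<1.
$$

On this trajectory $x_1(j+T)=a\sigma_j$. Since $a>2-\theta$, inequality (5) forces $\widehat x_1(j+T)$ to have sign $\sigma_j$.

Choose the signs and $j$ uniformly. By averaging, some fixed realization of the estimator recovers $\sigma_j$ with probability at least $2/3$. Its answer depends only on $j$ and $z(K)$, so Lemma 3 bounds this probability by $(1+\nu)/2$. Hence $\nu\ge1/3$ and $B\ge K/13$.

To obtain a Schur-stable system, multiply every mode by $\varrho^t$ with $\varrho<1$ close to one, and use $f(t)=a\sigma_j\varrho^{t-j}S(t-j)$. The value at $j$ is unchanged, and the finitely many strict inequalities persist. ∎

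In this example, one sample per coordinate attains the minimax error at each time. The exponential cost comes entirely from keeping those samples available.

**Real-valued memory.** The obstruction also applies to deterministic observers with $z\in\mathbb R^N$ and continuous updates. Let $\sigma$ in (8) range over the boundary of $[-1,1]^K$. The admissibility check remains valid for every $j$ with $|\sigma_j|=1$. If $N<K$, the Borsuk–Ulam theorem gives a pair $\pm\sigma$ with the same $z(K)$, which contradicts $(2-\theta)$-accuracy. Thus $N\ge K$.

### 3.3 The role of nonlinearity

Neither a time-varying Kalman filter nor a linear estimator with a prescribed sample buffer can replace the rule of Lemma 1.

**Proposition 2 (Linear memory).** *Let $\kappa\ge1$ and $n\ge c_1\kappa^2\log(2n)$. There is a scalar-output time-invariant system with $E=0$, at most $n$ states, $R=2\kappa$ and $T\le e^n$ with the following property. Every deterministic $\kappa$-accurate estimator with $z\in\mathbb R^N$, $z(0)=0$ and linear maps $F_t,H_t$ has $N\ge e^{\Omega(n/\kappa^2)}$.*

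*Proof.* Use the undamped system above with $\zeta=1/(2\kappa)$. For data supported on $[0,K)$, write $\widehat x_1(j+T)=\sum_sM_{js}y(s)$. The $K\times K$ matrix $M$ factors through $z(K)$, so its rank is at most $N$.

Accuracy on the zero trajectory bounds every absolute row sum of $M$ by $\kappa$. Hence every eigenvalue has modulus at most $\kappa$. A single data pulse of height $2\kappa$ at time $j$ is admissible for $f=2\kappa S(\cdot-j)$, which gives $M_{jj}\ge1/2$. Therefore $K/2\le\operatorname{tr}M\le\kappa N$. ∎

## 4 Systems with process disturbances

With exact dynamics, the estimator learns one point of an $n$-dimensional space, and it can be surprised only a limited number of times. Disturbances renew the uncertainty, and the resulting losses can compound.

**Theorem 2 (Memory–accuracy trade-off).** *Let $\kappa\ge2$.*

*(a) Every system (2) has a $\kappa$-accurate estimator with*

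$$
\boxed{B=O\big(\kappa^{14+30n/\kappa^2}\log^2(RT)\big).}
$$

*(b) If $n\ge c_1\kappa^2\log^2\kappa$, there is a Schur-stable time-invariant system with at most $n$ states, $p\le\log_2(20\kappa)$ outputs, $R=10\kappa$ and $T\le e^n$, for which every $\kappa$-accurate estimator has*

$$
\boxed{B\ge\exp\Omega\!\left(\frac{n}{\kappa^2\log\kappa}\right).}
$$

### 4.1 An estimator based on dyadic summaries

We use the following consequence of Barvinok's approximation theorem [18, Theorem 1.1]. If $\lambda^q\ge6\binom{d+q}{q}^{1/2}$, then every origin-symmetric convex body $U\subset\mathbb R^d$ contains a symmetric polytope $P$ with at most $8\binom{d+q}{q}$ vertices such that $U\subseteq\lambda P$.

Each time interval is summarized directly from the measurements, so the factor $\lambda$ is lost only once. The intervals are arranged as in the logarithmic method of Bentley and Saxe [19].

*Proof of Theorem 2(a).* For an integer interval $I=[a,b)$, consider the linear functionals on solutions over $[a,b]$ that can be written as

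$$
\phi=\sum_{s\in I}\big(\alpha(s)C(s)x(s)+\beta(s)w(s)\big)
\tag{9}
$$

and that depend only on $(x(a),x(b))$. They form a space $\mathcal W_I$ of dimension at most $2n$. Norm it by the least $\ell_1$ norm of the coefficients in (9).

Set $\lambda=0.9\kappa$ and $q=\lceil12n/\lambda^2\rceil+6$. By (6), $\binom{2n+q}{q}\le\lambda^{2q}/64$. Barvinok's theorem gives functionals $\phi_1,\dots,\phi_N$ of norm at most one, with

$$
N\le\lambda^{2q}\le\kappa^{14+30n/\kappa^2},
$$

such that every $\phi\in\mathcal W_I$ is a combination of them with coefficients of $\ell_1$ norm at most $\lambda\|\phi\|$.

For each $\phi_i$, take a least-norm representation (9) and accumulate $\sum_{s\in I}\alpha(s)y(s)$. This sum differs from $\phi_i$ by at most one. Rounding after each step to a multiple of $1/(9|I|)$ adds at most $1/9$. The partial sums are bounded by $R+2$, so each accumulator uses $O(\log(R|I|))$ bits. These $N$ numbers estimate every $\phi\in\mathcal W_I$ with error at most

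$$
\tfrac{10}{9}\lambda\|\phi\|=\kappa\|\phi\|.
$$

Let $T'$ be the least power of two with $T'\ge T$. For each dyadic length up to $T'$, keep the accumulators of the current dyadic interval and of the last completed one. This takes $O(N\log^2(RT))$ bits. Write $t=mT'+u$ with $0\le u<T'$. The binary expansion of $u$ shows that $[\max\{0,(m-1)T'\},t)$ is a disjoint union of stored completed intervals. This union contains $[t-T,t)$.

Extend the weights in (3) by zero, and split the sums over these intervals. The part belonging to $I=[a,b)$ lies in $\mathcal W_I$. Indeed, a solution on $[a,b]$ with both endpoints zero extends by zero to a solution with $x(t)=0$, and (3) shows that this part vanishes on it.

Estimate each part from its accumulators, and use $y(t)$ directly for the term $s=t$. By the coefficient bound in (3), the errors sum to at most $\kappa\gamma(t)$. ∎

### 4.2 Amplification by delayed interference

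The lower bound uses oscillator banks that evolve on separated time scales. One sensor measures their sum. The contribution of each bank except the slowest is also reported, after a delay, by a separate sensor. With the full history, one subtracts these reports and recovers the slowest contribution with bounded error.

An estimator with limited memory has forgotten the relevant measurement by the time its correction arrives. Suppose it cannot tell whether the residual at some instant was $a$ or $-a$. A correction then adds $a+\frac12$ to that residual, leaving either $2a+\frac12$ or $\frac12$. The first value is a large peak, and the second is ordinary noise. The estimator cannot distinguish them, so it cannot tell which corrections deserve to be stored. After many such episodes it has also forgotten the sign of a typical correction. The original ambiguity then reappears with $2a+\frac12$ in place of $a$.

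Thus $k$ time scales produce an error of order $2^k$. Lemma 2 realizes the construction with $O(4^kk\log K)$ states when each scale has $K$ episodes. Appendix B gives the complete proof of Theorem 2(b).

### 4.3 Summary of the memory requirements

Table 1 lists the bounds for fixed accuracy and growing dimension.

**Table 1.** Worst-case value of $\log B$ for $p,R,T\le e^n$, with $\theta$ or $\kappa$ fixed and $n\to\infty$.

| Dynamics | Accuracy factor | Lower bound | Upper bound |
|---|---|---|---|
| Exact | $\kappa\ge2$ | – | $O(\log n)$ |
| Exact | $2-\theta$, $0<\theta\le1/12$ | $\Omega(n\theta^2)$ | $O(n\theta^2\log(1/\theta))$ |
| Disturbed | $\kappa\ge2$ | $\Omega\big(n/(\kappa^2\log\kappa)\big)$ | $O\big(n\log\kappa/\kappa^2\big)$ |

The bounds (1) also follow. For the upper bounds, use Theorem 1(a), and Theorem 2(a) with $\kappa=\sqrt n$ and $n\ge4$. In both lower-bound examples $\log(pRT)=O(n)$, so a polynomial budget has $\log B=O(\log n)$. Theorems 1(c) and 2(b) then give the two lower bounds.

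## 5 Discussion and conclusions

The number of samples used in one reconstruction and the memory needed to reconstruct at all times can differ exponentially. For exact dynamics, accepting twice the minimax error closes this gap. The estimator then stores $O(n^2\log^2(nR))$ samples, which is close to the pointwise count of [1]. With disturbances, no constant factor closes it. This conclusion covers ellipsoidal, zonotopic and moving-horizon estimators whenever their data-dependent state occupies polynomially many bits.

The lower bounds are worst-case statements in prescribed coordinates. They use lightly damped plants and exponentially long windows. Long windows are unavoidable, because a short one can be stored in full. The upper bounds concern memory alone, and we do not claim that their update maps can be evaluated efficiently.

The logarithmic gaps in Table 1 remain. Our disturbed example uses $O(\log\kappa)$ outputs, and we have not determined whether a scalar-output time-invariant plant can be equally demanding. It would also be useful to identify structured classes of disturbed plants that admit a constant factor with polynomial memory.

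## References

1. J. Baranowski. Beyond observability: sharp sample bounds for minimax state reconstruction. arXiv:2610.26326, 2026.
2. F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans. Automat. Control* 13, 1968.
3. H. S. Witsenhausen. Sets of possible states of linear systems given perturbed observations. *IEEE Trans. Automat. Control* 13, 1968.
4. D. P. Bertsekas and I. B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. *IEEE Trans. Automat. Control* 16, 1971.
5. L. Chisci, A. Garulli and G. Zappa. Recursive state bounding by parallelotopes. *Automatica* 32, 1996.
6. T. Alamo, J. M. Bravo and E. F. Camacho. Guaranteed state estimation by zonotopes. *Automatica* 41, 2005.
7. M. Milanese and A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica* 27, 1991.
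8. D. G. Meyer and S. P. Boyd. A note on the order of $\ell_1$ optimal compensators. *Proc. 25th IEEE Conference on Decision and Control*, 1986.
9. Y. Filmus, S. Moran and E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.
10. Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
11. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica* 72, 2015.
12. D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *Proc. FOCS*, 2022.
13. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
14. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
15. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26, 2013.
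16. I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
17. P. Erdős and A. Rényi. A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.* 1, 1957.
18. A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
19. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1, 1980.
20. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68, 2004.

## Appendix A. Proof of one-pass compression

We adapt Littlestone's standard optimal algorithm [13] to splits whose two sides overlap. The overlap provides the gain below the factor two. To bound the number of records, we combine the entrywise-power argument for approximate identity matrices [14] with a determinant potential used in online learning and streaming [12, 15].

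### A.1 Overlapping trees

Let $\mathcal N$ be a $\theta$-net of $\{f\in X:\|f\|_\infty\le R\}$, contained in that ball, with $|\mathcal N|\le(3R/\theta)^n$. Call an index $s$ *wide* for a nonempty set $V\subseteq\mathcal N$ if

$$
\max_{g\in V}g(s)-\min_{g\in V}g(s)>2.
$$

A *split* of $V$ consists of a wide index $s$ and a threshold $u\in[-R,R]$. Its children are

$$
\{g\in V:g(s)\le u\},\qquad\{g\in V:g(s)\ge u-\eta\}.
$$

Let $\operatorname{depth}V$ be the supremum of the depths of complete binary trees of successive splits that have root $V$ and nonempty leaves. Put $\operatorname{depth}\emptyset=-1$.

We claim that, under (7),

$$
\operatorname{depth}\mathcal N<Mm,\qquad M=\lfloor\log_2|\mathcal N|\rfloor+1,\qquad m=\lfloor\eta^{-2q}/2\rfloor.
\tag{10}
$$

Suppose there is a tree of depth $Mm$. Call $g$ *exposed* at a node $(V,s,u)$ if $g\in V$ and $g(s)\notin[u-\eta,u]$. An exposed candidate belongs to exactly one child. On a uniformly random path, a fixed $g$ is therefore exposed more than $M$ times with probability at most $2^{-M}$. Since $2^M>|\mathcal N|$, there is a path on which every candidate is exposed at most $M$ times.

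Write $(V_i,s_i,u_i)$ for the internal nodes of this path. As $s_i$ is wide, we can choose $g_i\in V_i$ with $|g_i(s_i)-u_i|>1$. This candidate belongs to all earlier sets and is exposed at node $i$. It is thus exposed at no more than $M-1$ earlier nodes.

Colour the nodes in order with $M$ colours, giving node $i$ a colour different from those of the earlier nodes where $g_i$ is exposed. Some colour occurs at least $m$ times. Keep $m$ nodes of that colour and renumber them. The functions

$$
\chi_j(g)=(g(s_j)-u_j)^q
$$

then satisfy

$$
|\chi_i(g_i)|\ge1,\qquad |\chi_j(g_i)|\le\eta^q\ \ (j<i),\qquad |\chi_j(g_i)|\le(2R)^q\ \ (\text{all }i,j).
$$

Each $\chi_j$ is a polynomial of degree at most $q$ on $X$. Hence the vectors $a_j=(\chi_j(g_i))_{i=1}^m$ span a subspace $U\subseteq\mathbb R^m$ of dimension at most $D=\binom{n+q}{q}$. Let $b_i$ be the orthogonal projection of the $i$th coordinate vector onto $U$. On $U$, define

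$$
W_i=\tfrac12I+\sum_{j<i}a_ja_j^T.
$$

Then $b_i^TW_ib_i\le\frac12+m\eta^{2q}\le1$ and $|a_i^Tb_i|\ge1$. The Cauchy–Schwarz inequality gives $a_i^TW_i^{-1}a_i\ge1$, so $\det W_{i+1}\ge2\det W_i$. The eigenvalues of $W_{m+1}$ are at most $\frac12+m^2(2R)^{2q}$. Consequently

$$
2^m\le\big(1+2m^2(2R)^{2q}\big)^D\le(2R/\eta^2)^{2qD}.
$$

Since $m\ge\eta^{-2q}/4$, this contradicts (7) and proves (10).

### A.2 The recording rule

Start with $V=\mathcal N$. Fix $f_0\in\mathcal N$ with $\|f-f_0\|_\infty\le\theta$, so that $\|y-f_0\|_\infty\le1+\theta$. The rule will preserve $f_0\in V$.

If the current index $s$ is not wide for $V$, write nothing. Let $\widehat y(s)$ be the midpoint of the range of $\{g(s):g\in V\}$. Its error is at most $1+\theta$.

If $s$ is wide, let $u$ be the least value in $\{g(s):g\in V\}$ for which

$$
\operatorname{depth}\{g\in V:g(s)\le u\}\ge\operatorname{depth}V.
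$$

Both sets

$$
V^-=\{g\in V:g(s)<u\},\qquad V^+=\{g\in V:g(s)\ge u-\eta\}
$$

have smaller depth than $V$. For $V^-$ this follows from the minimality of $u$. For $V^+$, the split $(s,u)$ would otherwise produce a tree deeper than $\operatorname{depth}V$. There are three cases.

1. If $y(s)<u-1-\theta$, then $f_0\in V^-$. Replace $V$ by $V^-$.
2. If $y(s)\ge u-\eta+1+\theta$, then $f_0\in V^+$. Replace $V$ by $V^+$.
3. Otherwise write nothing and put $\widehat y(s)=u-\eta/2$. Then $|y(s)-\widehat y(s)|\le1+\theta-\eta/2=1-2\theta$, so the error is at most $2-2\theta$.

In the first two cases, record $s$, the case and the integer nearest to $y(s)$. Use that integer as $\widehat y(s)$. Its error is at most $3/2$.

Every error is at most $2-\theta$. Replaying the records recovers $V$ at every past index, and hence every past $\widehat y(s)$. Each record lowers the depth of a set that remains nonempty. By (10), there are fewer than $Mm=O(n\eta^{-2q}\log(R/\theta))$ records. This proves Lemma 1. ∎

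## Appendix B. Proof of the lower bound with disturbances

Choose $k$ with $10\kappa<2^k\le20\kappa$. Let $K\ge16^k$ be an integer, to be fixed at the end. Define

$$
L_0=1,\qquad \tau_h=KL_{h-1},\qquad L_h=2(4^h+1)\tau_h\qquad(1\le h\le k),
$$

so that $L_k\le K^{2k}$. Set

$$
G_h=2^{(k-h)/2},\qquad \zeta_h=\frac{2^{-h-2}}{G_h},\qquad \mu_h=\frac{2^{-h-1}}{\tau_h}.
$$

Note that $\sum_{h=1}^kG_h^{-1}<4$.

### B.1 The plant and its minimax error

Lemma 2, applied with $\zeta_h$ and $L_k$, gives disjoint frequency sets $\Omega_h$ and approximate pulses $S_h$. Their sizes are

$$
r_h=\lceil32\cdot2^{k+h}\log(3L_k)\rceil.
$$

For each $\omega\in\Omega_h$, introduce a complex state

$$
\xi_\omega(t+1)=e^{\mathrm i\omega}\xi_\omega(t)+\mu_hw_\omega(t).
\tag{11}
$$

The real and imaginary parts of $w_\omega$ are disturbance components. The real state dimension is $n'=2\sum_hr_h=O(4^kk\log K)$.

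Define

$$
g_h=\frac1{r_h}\operatorname{Re}\sum_{\omega\in\Omega_h}\xi_\omega,\qquad
\widetilde g_h=\frac1{r_h}\operatorname{Re}\sum_{\omega\in\Omega_h}e^{-\mathrm i\omega\tau_h}\xi_\omega.
$$

By (11), every trajectory with $\|w\|_\infty\le1$ satisfies

$$
|\widetilde g_h(t+\tau_h)-g_h(t)|\le\sqrt2\,\mu_h\tau_h<2^{-h}.
\tag{12}
$$

The $k$ measured outputs are

$$
y_0=\sum_{h=1}^kg_h+v_0,\qquad y_h=G_h\widetilde g_h+v_h\quad(1\le h<k).
$$

Take $x_1=\widetilde g_k$ as the first state coordinate, and let $T=\max\{\tau_k,n'\}$. With $s=t-\tau_k$, the full-window estimate

$$
y_0(s)-\sum_{h=1}^{k-1}G_h^{-1}y_h(s+\tau_h)
\tag{13}
$$

differs from $x_1(t)$ by at most $\sum_{h=1}^k(G_h^{-1}+2^{-h})<5$, by (12).

All eigenvalues are distinct and visible in $y_0$, so the plant is observable. Every state functional therefore has finite minimax error on this window. Complete $x_1$ to a coordinate system, and scale the other coordinates so that their minimax errors are at most one. Then $\gamma(t)\le5$.

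### B.2 Pulse patterns and their realization

A level-$0$ block is a single instant. A level-$h$ block has length $L_h$ and four consecutive parts:

1. a *rise* of length $4^h\tau_h$;
2. an *active part* of length $\tau_h$, made of $K$ level-$(h-1)$ blocks;
3. a *report* of length $\tau_h$;
4. a *fall* of length $4^h\tau_h$.

The *sites* of a block are the level-$0$ blocks nested in it. Place one level-$k$ block starting at time $T$, with zero state and zero data before it.

A *pattern* on a level-$i$ block consists of sequences $b,\pi_1,\dots,\pi_i$ supported on its sites. Each $\pi_h$ has exactly one nonzero value, equal to $\pm2^{h-1}$, in each level-$h$ block. The *residual* of the pattern is $b-\sum_h\pi_h$. Its data are

$$
y_0(t)=b(t),\qquad y_h(t)=G_h\pi_h(t-\tau_h)\quad(1\le h<k),
\tag{14}
$$

where $\pi_h=0$ for $h>i$. A level-$h$ pulse appears in $y_h$ during the report of its block, which meets no block of lower level. Thus, within a larger pattern, the data in any sub-block depend only on the pattern of that sub-block.

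We show that a level-$k$ pattern is produced by an admissible trajectory whenever its residual is bounded by $1/2$. In a level-$h$ block whose pulse is at $\ell$, take

$$
\xi_\omega(t)=\pi_h(\ell)\,\psi(t)\,e^{\mathrm i\omega(t-\ell)},\qquad\omega\in\Omega_h.
$$

Here $\psi$ increases linearly from zero to one during the rise, equals one during the active part and the report, and returns linearly to zero during the fall. Outside level-$h$ blocks, these states are zero. The amplitude changes by at most $2^{h-1}/(4^h\tau_h)=\mu_h$ per step, so the disturbances are admissible.

Since $\psi(\ell)=\psi(\ell+\tau_h)=1$, Lemma 2 gives

$$
|g_h(t)-\pi_h(t)|\le\frac1{8G_h},\qquad|\widetilde g_h(t)-\pi_h(t-\tau_h)|\le\frac1{8G_h}.
$$

The data (14) therefore require only $|v_0|<\frac12+\frac12$ and $|v_h|\le\frac18$ for $h\ge1$. All noise-free outputs have magnitude below $2^{k-1}\le10\kappa$. If the level-$k$ pulse is at $\ell$, then

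$$
x_1(\ell+\tau_k)=\pi_k(\ell).
\tag{15}
$$

### B.3 Peaked and quiet patterns

For a site $\ell$ of a level-$i$ block and a sign $\sigma$, we define two random patterns, a *peaked* one $P_i(\ell,\sigma)$ and a *quiet* one $Q_i(\ell,\sigma)$. At level $0$, both consist of $b=\sigma/2$.

For $i\ge1$, write $\ell=(J,\ell')$, where $J$ is the sub-block containing the site. Both patterns have

$$
\pi_i(\ell)=-\sigma2^{i-1}.
$$

In both, every sub-block $j\ne J$ receives an independent pattern $Q_{i-1}(\ell_j,\sigma_j)$ with an independent uniform site and sign. Sub-block $J$ independently receives

$$
P_{i-1}(\ell',\sigma)\ \text{ in }P_i(\ell,\sigma),\qquad
P_{i-1}(\ell',-\sigma)\ \text{ in }Q_i(\ell,\sigma).
$$

By induction, both residuals are bounded by $1/2$ away from $\ell$. At $\ell$, the residual equals $\sigma(2^i-\frac12)$ for $P_i$ and $\sigma/2$ for $Q_i$. In particular, every realization of $Q_k$ is produced by an admissible trajectory.

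Fix a deterministic estimator (4), with its maps extended arbitrarily to all data. We use two total variation distances between laws of its memory. Each is averaged over a uniform site $\ell$ and then maximized over the position of the block and the memory state at its start.

- The distance $\Delta_i$ compares $P_i(\ell,+)$ with $P_i(\ell,-)$ at the end of the active part.
- The distance $\varepsilon_i$ compares $P_i(\ell,\sigma)$ with $Q_i(\ell,\sigma)$ at the end of the block, with a further maximum over $\sigma$.

Clearly $\varepsilon_0=0$. With $\nu$ as in Lemma 3, we claim that

$$
\varepsilon_i\le\Delta_i\le2\varepsilon_{i-1}+\nu\qquad(1\le i\le k).
\tag{16}
$$

Up to the end of the active part, the data of $Q_i(\ell,\sigma)$ have the same law as those of $P_i(\ell,-\sigma)$. Afterwards, $Q_i(\ell,\sigma)$ and $P_i(\ell,\sigma)$ present identical deterministic data. Processing common data cannot increase total variation, which proves the first inequality.

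For the second, fix $J$ and replace $P_{i-1}(\ell',\sigma)$ in sub-block $J$ by $Q_{i-1}(\ell',\sigma)$. The memory entering that sub-block is independent of $\ell'$, and the later sub-blocks are independent of everything before them. By convexity and data processing, the replacement changes the final memory law by at most $\varepsilon_{i-1}$ on average over $\ell'$. Doing this for both signs costs $2\varepsilon_{i-1}$.

The two resulting laws arise from a single experiment, in which all $K$ sub-blocks are quiet with independent uniform sites and signs. They are its conditional laws given $(\ell_J,\sigma_J)=(\ell',+)$ and $(\ell',-)$. Condition on all $K$ sites and apply Lemma 3 to the signs. Averaging over the sites and using convexity bounds the mean distance over $(J,\ell')$ by $\nu$. This proves (16), and hence

$$
\Delta_k\le(2^k-1)\nu.
\tag{17}
$$

### B.4 Completion of the proof

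Suppose a possibly randomized estimator is $\kappa$-accurate. Draw $\ell$ and $\sigma$ uniformly and present $Q_k(\ell,\sigma)$. By (15),

$$
x_1(\ell+\tau_k)=-\sigma2^{k-1},\qquad 2^{k-1}>5\kappa\ge\kappa\gamma(\ell+\tau_k).
$$

The sign of the estimate therefore identifies $\sigma$ with probability at least $2/3$. By averaging, the same holds for some fixed realization of the estimator.

No sensor reports level $k$, so all data after the active part are zero. The estimate at time $\ell+\tau_k$ thus depends only on $\ell$ and the memory at the end of the active part. Its success probability is at most $(1+\Delta_k)/2$. By (17), $2^k\nu\ge1/3$, and so

$$
B\ge\frac{K}{13\cdot4^k}\ge\frac{\sqrt K}{13}.
$$

Take $K=\lceil\exp(c_0n/(4^kk))\rceil$ with a small absolute constant $c_0$. The hypothesis $n\ge c_1\kappa^2\log^2\kappa$ ensures $K\ge16^k$. The choice of $c_0$ ensures $n'\le n$ and $T\le e^n$. Since $4^kk=O(\kappa^2\log\kappa)$, the required bound on $B$ follows.

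Finally, replace $e^{\mathrm i\omega}$ in (11) by $\varrho e^{\mathrm i\omega}$, with $\varrho<1$ close to one. Inequality (12) then holds with $\varrho^{\tau_h}g_h(t)$ in place of $g_h(t)$. In (13), multiply the first term by $\varrho^{\tau_k}$ and the $h$th correction by $\varrho^{\tau_k-\tau_h}$. These factors are at most one, so the error remains below $5$. Rescale the other coordinates as before.

The argument uses finitely many trajectories over a finite time. Keep their disturbances and data unchanged. The bounds on measurement noise and output range, and the inequality $|x_1(\ell+\tau_k)|>5\kappa$, are all strict. They persist for $\varrho$ sufficiently close to one. The plant is now Schur stable, which proves Theorem 2(b). ∎
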